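# When Greedy Transmission Suffices for Stabilization with Energy Harvesting Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A greedy energy harvesting sensor transmits whenever it can. For scalar plants this policy is known to be *universal*: whatever the energy source, it is mean-square stabilizing if any causal policy is. We determine which linear plants share this property. We assume a lossy channel, a battery that can store one transmission, and a strictly unstable plant that is mean-square stable when the sensor transmits in every slot. Greedy transmission is then universal exactly when every unstable periodic schedule has the growth rate of an irreducible block of the plant that behaves like a scalar system. This condition is undecidable in general, but explicit for irreducible plants. Under the same assumptions, it fails for almost every nonscalar plant, and for every single-input plant with at least two eigenvalues on or outside the unit circle. For these plants we construct an ergodic source on which a deterministic memoryless policy is stabilizing, while the greedy policy and all predictive dwell time policies are not.

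## I. Introduction

A sensor powered by its environment cannot transmit at will, and the statistics of its energy source may be unknown when it is programmed. A transmission rule that works for every source is therefore valuable.

Watkins, Gatsis, Nowzari and Pappas [1] showed that scalar plants have such a rule: if any causal policy stabilizes the plant, so does the policy that transmits whenever energy permits. They stated without proof that this extends to plants whose open-loop and closed-loop matrices commute. They also gave a two-dimensional example in which it fails, and introduced predictive dwell time policies to handle that example. Other work on control and estimation with harvested energy, such as [2]–[4], designs policies or gives sufficient stability conditions for a specified source. To our knowledge, no earlier work asks for the full set of plants for which greedy transmission is enough.

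The closest mathematical results concern matrix semigroups. Longstaff and Radjavi [5] studied semigroups in which the spectral radius of a product does not depend on the order of its factors. Omladič and Radjavi [6] and Protasov and Voynov [7] described semigroups with multiplicative or constant spectral radius, and we use their descriptions. These results do not answer our question directly. The control problem constrains only the *unstable* products, and only after averaging over packet losses. It also involves random sources, and competing policies that observe the plant.

*Our main result* is a necessary and sufficient condition for the greedy policy to be universal (Theorem 1). It covers lossy channels, batteries that hold at least one transmission, and strictly unstable plants that are stabilized by transmitting in every slot (Assumption 1). Under this assumption, we also show the following.

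- For an irreducible pair of invertible matrices, greedy transmission is universal if and only if both are multiples of orthogonal matrices in a common basis (Corollary 1).
- For almost every nonscalar plant, even the whole family of predictive dwell time policies is not universal (Theorem 2 and Corollary 1).
- A single-input plant has a gain that makes greedy transmission universal if and only if it has exactly one eigenvalue on or outside the unit circle (Corollary 2).
- No algorithm decides universality for all rational plants (Theorem 3).

We also prove the commuting claim of [1] when the closed-loop matrix is Schur stable, and extend it to simultaneously triangularizable matrices (Proposition 2).

**Organization.** Section II gives the model and the question. Section III characterizes universality, and Section IV treats dwell time policies and draws consequences. Section V gives examples, and Section VI concludes. Longer proofs are in the Appendix.

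**Notation.** We write $|x|$ for the Euclidean norm, $\|A\|$ for the Frobenius norm, and $\rho(A)$ for the spectral radius. A *word* is a finite string over $\{0,1\}$. A word $w$ has length $|w|$, with $|w|_0$ zeros and $|w|_1$ ones. Its *density* is $|w|_1/|w|$, and $\nu(w)=(|w|_0,|w|_1)$. A *rearrangement* of $w$ is a word $w'$ with $\nu(w')=\nu(w)$. The symbol $\asymp$ denotes equality up to positive constant factors, and the constant $C$ may change from line to line.

## II. Problem Statement

We use the model of [1].

### A. Plant, Channel and Battery

The state $x(t)\in\mathbb R^n$ obeys
$$x(t+1)=A_{\gamma(t)}x(t)+\omega(t),\qquad A_0=A_o,\quad A_1=A_c,$$
where the disturbances $\omega(t)$ are i.i.d. with mean zero and covariance $W$. In slot $t$ the sensor spends an integer amount of energy $\mathcal E(t)$. It makes an *attempt* if $\mathcal E(t)\ge\bar\varepsilon$, where $\bar\varepsilon$ is a positive integer. Attempts succeed independently with probability $\lambda$, and $\gamma(t)=1$ exactly when slot $t$ has a successful attempt.

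A *source* is a finite Markov chain $L(t)$ together with a nonnegative integer-valued function $h$. The battery level obeys
$$B(t+1)=\min\{B(t)+h(L(t))-\mathcal E(t),\,B_{\rm cap}\},\qquad 0\le\mathcal E(t)\le B(t)+h(L(t)).$$
The source, channel and disturbances are independent. The bit $F(t)$ records whether slot $t-1$ had an attempt.

### B. Transmission Policies

A *causal* policy may use the whole observed history, including plant states and past channel outcomes, and may randomize. A *memoryless* policy uses only $(B(t),L(t),F(t))$. The *greedy* policy spends $\bar\varepsilon$ whenever that much is available, and otherwise spends nothing.

Let $\phi_k(b,\ell)$ be the probability that, starting from $(B,L)=(b,\ell)$, the sensor can spend $\bar\varepsilon$ in each of $k$ consecutive slots. The *predictive dwell time policy* with parameters $k\ge1$ and $p\in[0,1]$ spends $\bar\varepsilon$ when that much is available and either $F(t)=1$ or $\phi_k(B(t),L(t))\ge p$. Otherwise it spends nothing. For $k=1$ it is the greedy policy.

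### C. Problem Statement

**Definition 1 (Stability).** A policy is *stabilizing* if there are $C,C'<\infty$ and $\xi\in(0,1)$ such that
$$\mathbb E|x(t)|^2\le C\xi^t|x(0)|^2+C'\operatorname{Tr}W$$
for all $t$ and all initial values of $x$, $B$, $L$ and $F$.

**Definition 2 (Universality).** Fix $(A_c,A_o,\lambda,\bar\varepsilon,B_{\rm cap})$. A family of policies is *universal* if, for every source that admits a stabilizing causal policy, some member of the family is stabilizing.

*The problem* is to determine when the greedy policy alone is universal. Except where we say otherwise, we assume the following.

**Assumption 1.** We have $0<\lambda<1$, $B_{\rm cap}\ge\bar\varepsilon$, $\rho(A_o)>1$, and
$$\rho\big(\lambda A_c\otimes A_c+(1-\lambda)A_o\otimes A_o\big)<1.$$

Without the last inequality, the greedy policy fails even when energy is unlimited.

## III. Universality of Greedy Transmission

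For a word $v=v_1\cdots v_t$, put $A_v=A_{v_t}\cdots A_{v_1}$. When a word $w$ is used as a schedule of attempts, the plant's transition matrix is random. It is $\Phi_w=A_v$, where $v$ is obtained from $w$ by changing each $1$ to $0$ independently with probability $1-\lambda$. Define
$$f(w)=\mathbb E\|\Phi_w\|^2,\qquad r(w)=\rho\big(\mathbb E[\Phi_w\otimes\Phi_w]\big).$$
Since $f(w)\asymp\|\mathbb E[\Phi_w\otimes\Phi_w]\|$, we have
$$f(uv)\le f(u)f(v),\qquad r(w)=\lim_{N\to\infty}f(w^N)^{1/N}\le f(w). \tag{1}$$
Thus $r(w)$ is the mean-square growth per period when $w$ is repeated. It is invariant under cyclic rotation of $w$, and $r(w^N)=r(w)^N$. The event that all attempts fail gives
$$r(w)\ge(1-\lambda)^{|w|_1}\rho(A_o)^{2|w|}. \tag{2}$$
For the one-letter words, Assumption 1 gives $r(1)<1<r(0)$.

A pair of matrices is *irreducible* if it has no common real invariant subspace other than zero and the whole space. Choose a basis in which $A_o$ and $A_c$ are block upper triangular, with irreducible diagonal pairs $(A_o^j,A_c^j)$. We call these pairs *blocks*, and define $A_v^j$, $f_j$ and $r_j$ for them as above.

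**Definition 3 (Scalar-like and Active Blocks).** Block $j$ is *scalar-like* if there are $a_j>0$ and $c_j\ge0$ such that
$$\|A_v^j\|\asymp a_j^{|v|_0}c_j^{|v|_1}\quad\text{for all words }v,$$
with $0^0=1$. It is *active* if, in addition, $a_j>1$.

For a scalar-like block, put $\alpha_j=a_j^2$ and $\beta_j=\lambda c_j^2+(1-\lambda)a_j^2$. Then $f_j(w)\asymp r_j(w)=\alpha_j^{|w|_0}\beta_j^{|w|_1}$. Define
$$\sigma(w)=\max_{j\text{ active}}\alpha_j^{|w|_0}\beta_j^{|w|_1},$$
with $\sigma=0$ if no block is active. We always have $\sigma(w)\le r(w)$. In particular, active blocks satisfy $\beta_j<1<\alpha_j$, and hence $c_j<1<a_j$.

**Theorem 1 (Characterization of Universality).** *Under Assumption 1, the following are equivalent.*

*(a) The greedy policy is universal.*

*(b) If $r(w)\ge1$, then $r(w')=r(w)$ for every rearrangement $w'$ of $w$.*

*(c) Every nonempty word $w$ satisfies $r(w)<1$ or $r(w)=\sigma(w)$.*

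**Proof:** See Appendix E. ∎

Conditions (b) and (c) do not involve the battery. Universality at one capacity $B_{\rm cap}\ge\bar\varepsilon$ therefore implies it at all such capacities.

We now describe the ingredients of the proof. For a scalar-like block, the matrices $A_o^j/a_j$ and $A_c^j/c_j$ (omit the second if $c_j=0$) generate a bounded irreducible semigroup whose elements all have spectral radius one. We use three known facts about such semigroups.

- **(F1)** Some nonzero vector has its whole orbit on an ellipsoid centered at the origin [7, Theorem 3].
- **(F2)** Each element is the direct sum of a nilpotent matrix and a matrix similar to an orthogonal one ([6, Theorem 2.5]; see also [7, Section 4]).
- **(F3)** If the generators are invertible, they are orthogonal in a common basis [7, Corollary 1].

Suppose next that the attempts are a function of a finite Markov chain $Y(t)$ independent of the channel and disturbances. This holds for every deterministic memoryless policy, with $Y=(B,L,F)$. Let $w(t)$ be the word of attempts in the first $t$ slots, and put
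$$\mu(t)=\max_y\mathbb E[f(w(t))\mid Y(0)=y],\qquad R=\lim_{t\to\infty}\mu(t)^{1/t}.$$
The limit exists because $\mu$ is submultiplicative. Define $\mu_j$ and $R_j$ likewise for block $j$. The next lemma collects standard facts about Markov jump linear systems (cf. [8]).

**Lemma 1 (Markov Schedules).** *The schedule is stabilizing if and only if $R<1$, or equivalently $\mu(t)\to0$. The number $R$ is continuous in the transition probabilities of $Y$, and $R=\max_jR_j$. In particular, $r(w)=\max_jr_j(w)$. Assumption 1 is not needed.*

**Proof:** See Appendix A. ∎

The scalar argument of [1] extends to scalar-like blocks, even against policies that observe the full state.

**Lemma 2 (Dominance on Scalar-like Blocks).** *Let block $j$ be scalar-like with $c_j\le a_j$. If some causal policy is stabilizing for a given source, then $R_j<1$ under the greedy policy. Assumption 1 is not needed.*

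**Proof:** See Appendix B. ∎

For the converse, we only need competitors that postpone one attempt per period by one slot. Call $u'$ a *delay* of $u$ if it is obtained by replacing one occurrence of $10$ in $u$ by $01$.

**Lemma 3 (Profitable Delays).** *(i) If $r$ is not constant on the rearrangements of $w$, then some rearrangement $u$ has a delay $u'$ with $r(u')<r(u)$ and $r(u)\ge r(w)$.*

*(ii) If $u'$ is a delay of $u$ with $r(u')<r(u)$ and $r(u)\ge1$, then there is a source for which a deterministic memoryless policy is stabilizing and the greedy policy is not.*

**Proof:** See Appendix C. ∎

The main step turns invariance under rearrangement into structure of the plant.

**Proposition 1 (Rigidity).** *Under Assumption 1, suppose that $r$ is constant on the rearrangements of every word $w$ with $r(w)>1$. Then $r(w)\le\max\{1,\sigma(w)\}$ for all $w$.*

**Proof:** See Appendix D. ∎

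Lemmas 1 and 2 also settle the commuting case.

**Proposition 2 (Triangularizable Plants).** *Suppose that $\rho(A_c)<1$ and that $A_c$ and $A_o$ are simultaneously triangularizable over $\mathbb C$, as holds when they commute. Then the greedy policy is universal. Assumption 1 is not needed.*

**Proof:** The commutator of $A_c$ and $A_o$ generates a nilpotent ideal in the algebra they generate. A nilpotent ideal vanishes on every irreducible block, so each block is a commuting pair. By Schur's lemma, each block then acts by multiplication on $\mathbb R$ or $\mathbb C$, with moduli $a_j\ge0$ and $c_j<1$. If $a_j<1$, then $R_j<1$ for every schedule. If $a_j\ge1$, Lemma 2 applies. Lemma 1 completes the proof. ∎

**Remark 1 (Stability of $A_c$).** The hypothesis $\rho(A_c)<1$ cannot be dropped. Take $A_o=\operatorname{diag}(2,0)$, $A_c=\operatorname{diag}(0,2)$, $\lambda=0.98$ and $h\equiv\bar\varepsilon$. Then $r(1)=3.92$ and $r(01)=0.32$. Greedy transmission fails, while transmission in alternate slots succeeds.

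## IV. Limits of Transmission Policy Design

### A. Predictive Dwell Time Policies

When greedy transmission is not universal, one might hope to recover universality by tuning $(k,p)$ to the source. This is impossible whenever condition (c) fails at a word with $r(w)>1$.

**Theorem 2 (Failure of All Dwell Time Policies).** *Let Assumption 1 hold, and suppose that $r(w)>\max\{1,\sigma(w)\}$ for some word $w$. Then there is an irreducible aperiodic source for which a deterministic memoryless policy is stabilizing, but no predictive dwell time policy is.*

**Proof:** See Appendix F. ∎

The source has two regimes. In the first, a long period of plentiful energy may begin at any time, so a policy with small $p$ acts greedily and misses a profitable delay. In the second, an unlikely surge of energy fills the battery, so a policy with larger $p$ loses the energy it was saving.

**Corollary 1 (Irreducible Plants).** *Let Assumption 1 hold and let $(A_o,A_c)$ be irreducible. If the pair is scalar-like, the greedy policy is universal. Otherwise the conclusion of Theorem 2 holds. If both matrices are invertible, the pair is scalar-like if and only if there are $P\succ0$ and $a,c>0$ with*
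$$A_o^TPA_o=a^2P,\qquad A_c^TPA_c=c^2P. \tag{3}$$
*In particular, for $n\ge2$ the conclusion of Theorem 2 holds for Lebesgue-almost every pair satisfying Assumption 1.*

**Proof:** A scalar-like pair has $a=\rho(A_o)>1$, so $r=\sigma$ and Theorem 1 applies. For any other irreducible pair $\sigma=0$, and Theorem 2 applies with $w=0$. The equivalence with (3) follows from (F3).

Reducible pairs, and pairs containing a singular matrix, lie in proper algebraic subsets. Pairs satisfying (3) are parametrized by two scalars, two orthogonal matrices, and $P$ up to scale. This makes $1+n(n-1)+n(n+1)/2$ parameters, fewer than $2n^2$ when $n\ge2$. ∎

### B. Choice of the Feedback Gain

A designer chooses $A_c$, and could try to place it in the exceptional set. With a single input, this is possible only in one case.

**Corollary 2 (Single-Input Plants).** *Let Assumption 1 hold with $A_c=A_o+bK$, where $b\in\mathbb R^n$. Count the eigenvalues of $A_o$ of modulus at least one, with multiplicity. If there are two or more, the conclusion of Theorem 2 holds. If there is exactly one, some gain $K'$ satisfies Assumption 1 and makes the greedy policy universal.*

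**Proof:** For the first claim it suffices to show that no block is active, since Theorem 2 then applies with $w=0$. Suppose block $j$ is active. Then $A_c^j\ne A_o^j$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks, so $A_c^i=A_o^i$ for $i\ne j$. These other blocks are Schur stable because $r(1)<1$.

On block $j$, let $|x|_*$ be the supremum of $|Sx|$, where $S$ ranges over the normalized semigroup and the identity. In this norm, $A_o^j$ and $A_c^j$ have operator norms at most $a_j$ and $c_j$. Let $E$ be the invariant subspace belonging to the nonzero eigenvalues of $A_o^j$. By (F2), $A_o^j/a_j$ preserves volume on $E$. It maps the unit ball of $E$ into itself, and is therefore an isometry of $E$. Hence
$$|(A_o^j-A_c^j)x|_*\ge(a_j-c_j)|x|_*\qquad(x\in E).$$
So $\dim E\le\operatorname{rank}(bK)\le1$, and $A_o$ has only one eigenvalue of modulus at least one. This is a contradiction.

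For the second claim, let $\zeta$ be that eigenvalue. It is real and $|\zeta|>1$. Let $y^TA_o=\zeta y^T$ with $y\neq0$. Since $r(1)<1$, we have $y^Tb\ne0$, and (2) gives $(1-\lambda)\zeta^2<1$. Take $K'=-\zeta y^T/(y^Tb)$. On $\ker y^T$, the open-loop and closed-loop matrices agree and are Schur stable. On the quotient, they are the scalars $\zeta$ and $0$. Assumption 1 and condition (c) follow from Lemma 1. ∎

### C. Deciding Universality

For reducible plants, condition (c) allows arbitrary blocks as long as the active blocks dominate them on unstable words. No algorithm can check this in general.

**Theorem 3 (Undecidability).** *Fix $\lambda=16/17$ and $B_{\rm cap}\ge\bar\varepsilon$. No algorithm decides, for all rational pairs $(A_c,A_o)$ satisfying Assumption 1, whether the greedy policy is universal.*

**Proof:** See Appendix G. ∎

## V. Example Plants

### A. A Profitable Delay

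Let $\lambda=0.98$ and
$$A_o=\begin{bmatrix}0&1.5\\1.5&0\end{bmatrix},\qquad A_c=\begin{bmatrix}0&0\\1.5&0\end{bmatrix}.$$
This is a single-input plant with a deadbeat gain. Successes in even slots erase one component of the initial state, and successes in odd slots erase the other. If $w$ has even length, with $e$ attempts in even slots and $o$ in odd slots, then $r(w)=1.5^{2|w|}\,0.02^{\min\{e,o\}}$.

So $r(1010)\approx25.6$ and $r(1001)\approx0.51$. On the periodic source $(\bar\varepsilon,0,\bar\varepsilon,0)$, greedy transmission fails, while postponing every second attempt by one slot succeeds.

### B. The Example of [1]

In [1, Section IV-B], $\lambda=0.98$ and
$$A_o=\begin{bmatrix}1.05&1\\0&1\end{bmatrix},\qquad A_c=\begin{bmatrix}0.093&0.558\\0.558&0.186\end{bmatrix}.$$
Here $r(1)\le f(1)<0.72$. The eigenvectors $(1,0)$ and $(20,-1)$ of $A_o$ are not eigenvectors of $A_c$, so the pair is irreducible. The nonzero eigenvalues of $A_o$ have different moduli, so by (F2) it is not scalar-like.

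A dwell time policy handles the source used in [1]. By Corollary 1, for each $B_{\rm cap}\ge\bar\varepsilon$ there is another stabilizable source that defeats every such policy.

### C. A Noncommuting Plant with Universal Greedy Transmission

Let $a>1$, $c>0$, $\lambda c^2+(1-\lambda)a^2<1$, and
$$A_o=a\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad A_c=c\begin{bmatrix}1&1\\0&0\end{bmatrix}.$$
The pair is irreducible because $A_o$ has no real eigenvector. Both normalized matrices map $\{\pm e_1,\pm e_2\}$ into itself, so $\|A_v\|=\sqrt2\,a^{|v|_0}c^{|v|_1}$. The greedy policy is therefore universal, although the pair is not triangularizable and does not satisfy (3).

## VI. Conclusions and Future Work

Under Assumption 1, greedy transmission is universal exactly when scalar-like blocks account for the growth of every unstable periodic schedule. For almost every nonscalar plant satisfying that assumption, neither greedy transmission nor the dwell time family is universal, at any fixed battery capacity.

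Our counterexample sources depend on the plant and, in Theorem 2, on the capacity. We have not characterized universality over narrower classes, such as i.i.d. sources. Theorem 1 does not cover $\lambda=1$ or $B_{\rm cap}<\bar\varepsilon$. Theorem 2 leaves open the boundary case in which condition (c) fails only at words with $r(w)=1$.

## Appendix

### A. Proof of Lemma 1

Let $\Phi(t,s)$ be the transition matrix from time $s$ to time $t$. The disturbances have mean zero and are independent of these matrices, so
$$\mathbb E|\Phi(t,0)x(0)|^2\le\mathbb E|x(t)|^2\le\mu(t)|x(0)|^2+\operatorname{Tr}W\sum_{s<t}\mu(s).$$
Hence $R<1$ implies stability. Conversely, letting $x(0)$ tend to infinity along each coordinate axis in Definition 1 gives $\mu(t)\le nC\xi^t$. By submultiplicativity, $R<1$ is equivalent to $\mu(t)\to0$.

Form the matrix whose $(y',y)$ block is $\mathbb P(y\to y')\,\mathbb E[\Phi_i\otimes\Phi_i]$, where $i\in\{0,1\}$ indicates whether state $y$ has an attempt. Its $t$-th power has blocks $\mathbb E_y[\mathbf 1\{Y(t)=y'\}\,\Phi(t,0)\otimes\Phi(t,0)]$, so its norm is comparable to $\mu(t)$. Thus $R$ is the spectral radius of this matrix, which proves continuity.

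Clearly $R\ge\max_jR_j$. For the reverse inequality it suffices, by induction, to treat a splitting into two diagonal blocks. The off-diagonal block of $\Phi(t,0)$ is $\sum_{s<t}\Phi^1(t,s+1)D_s\Phi^2(s,0)$, with $D_s$ bounded. By the Markov property, term $s$ has second moment at most $C\mu_1(t-s-1)\mu_2(s)$. Minkowski's inequality gives $R\le\max\{R_1,R_2\}$. Taking $Y$ to be a deterministic cycle gives the claim about $r$. ∎

### B. Proof of Lemma 2

We use the coupling of [1, Lemma 1]. The given policy and the greedy policy start in the same state and see the same source, and the $i$-th attempt of each has the same channel outcome.

Let $N(t)$ and $N_g(t)$ count their attempts before time $t$. We claim that
$$N\le N_g,\qquad B+\bar\varepsilon N\le B_g+\bar\varepsilon N_g$$
at all times. Suppose this holds at time $t$. If $N(t)=N_g(t)$, then $B(t)\le B_g(t)$, so the greedy policy attempts whenever the other does. The first inequality therefore persists. The second persists because
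$$B(t+1)+\bar\varepsilon N(t+1)\le\min\{B(t)+\bar\varepsilon N(t)+h(L(t)),\ B_{\rm cap}+\bar\varepsilon N(t+1)\},$$
with equality for the greedy policy. This proves the claim, so the numbers of successes satisfy $S(t)\le S_g(t)$.

Let $x_0$ have the vector from (F1) in block $j$ and zeros elsewhere. Then $|A_vx_0|\ge\kappa\,a_j^{|v|_0}c_j^{|v|_1}$ for some $\kappa>0$ and all $v$. Start the plant at $\theta x_0$, with $\theta>0$. For fixed $t$, the contribution of the disturbances to $x(t)$ has $L^2$ norm at most some $C_t$ that depends on neither $\theta$ nor the policy. Since $c_j\le a_j$ and $S\le S_g$,
$$\kappa\theta\Big(\mathbb E\big[a_j^{2(t-S_g(t))}c_j^{2S_g(t)}\big]\Big)^{1/2}\le\big(C\xi^t\theta^2|x_0|^2+C'\operatorname{Tr}W\big)^{1/2}+C_t.$$
Divide by $\theta$ and let $\theta\to\infty$. The expectation on the left is comparable to $\mathbb Ef_j(w(t))$ under the greedy policy, so $R_j\le\xi$. ∎

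### C. Proof of Lemma 3

*(i)* The word $w$ must contain both letters. We first show that delays and rotations lead from any rearrangement of $w$ to any other.

Extend the two words periodically. List the positions of their ones as increasing sequences $(p_i)_{i\in\mathbb Z}$ and $(q_i)_{i\in\mathbb Z}$, indexed so that $p_i\le q_i$ for all $i$. Suppose $p_i<q_i$. If $p_{i+1}=p_i+1$, then also $p_{i+1}<q_{i+1}$. Since the word contains a zero, some index $i'$ has $p_{i'}<q_{i'}$ and a zero at position $p_{i'}+1$. Move that one forward in every period. Up to rotation this is a delay, and it reduces the sum of $q_i-p_i$ over a period. After finitely many steps the sequences agree.

The maximizers of $r$ form a nonempty, proper, rotation-invariant subset of the rearrangements of $w$. Some delay must leave this subset, which proves (i).

*(ii)* Let $N=|u|$, and choose $\delta\in[0,1)$ with $(1-\delta)^Nr(u)=1$. The source has states $1,\dots,N$ and $*$, with $h(i)=\bar\varepsilon u_i$ and $h(*)=\bar\varepsilon$. From $i$ it moves to the next state of the cycle $1,\dots,N$ with probability $1-\delta$, and to $*$ with probability $\delta$. The state $*$ is absorbing.

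Started in state $1$ with an empty battery, the greedy policy repeats $u$ for as long as the source stays in the cycle. Hence
$$\mu(Nt)\ge(1-\delta)^{Nt}f(u^t)\ge1\quad\text{for all }t, \tag{4}$$
and the greedy policy is not stabilizing.

Let $\pi$ be the policy that spends $\bar\varepsilon$, when it is available, in state $*$ and in the states $i$ with $u'_i=1$. It spends nothing otherwise. Since $B_{\rm cap}\ge\bar\varepsilon$, the energy for the postponed attempt can be stored. So $\pi$ follows $u'$ cyclically until absorption, except that it may miss an attempt at time $0$. After absorption it attempts in every slot. Summing over the absorption time and using (1) gives
$$R\le\max\{(1-\delta)\,r(u')^{1/N},\ r(1)\}<1. \tag{5}$$
By Lemma 1, $\pi$ is stabilizing. ∎

### D. Proof of Proposition 1

We need two lemmas about a single irreducible block. In both we drop the index $j$, write $n$ for the dimension of the block, and assume only $0<\lambda<1$.

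**Lemma 4 (Linear Bound).** *Let $\Psi:\mathbb R^2\to\mathbb R$ be sublinear, and suppose $r(w)\le e^{\Psi(\nu(w))}$ for all nonempty $w$. Then there is a linear function $\Lambda\le\Psi$ such that $f(w)\le Ce^{\Lambda(\nu(w))}$ for all $w$.*

**Proof:** Let $\mathfrak A$ be the algebra generated by $I$, $A_o$ and $A_c$. Choose a finite set $Z$ of words such that the matrices $A_z$, $z\in Z$, span $\mathfrak A$.

The first estimate is a mean-square form of a standard property of irreducible families [9]. If $M\ne0$ and $M'A_zM=0$ for all $z\in Z$, then $M'=0$ by irreducibility. By compactness, $\sum_{z}\|M'A_zM\|^2$ is at least a positive constant times $\|M'\|^2\|M\|^2$. Moreover, $\Phi_z=A_z$ with probability at least $\lambda^{|z|}$. Taking expectations, we obtain $\kappa>0$ with
$$\max_{z\in Z}f(uzv)\ge\kappa f(u)f(v)\quad\text{for all }u,v. \tag{6}$$

Next, the set of $M\in\mathfrak A$ with $\operatorname{Tr}(A_zM)=0$ for all $z\in Z$ is an ideal. All positive powers of its elements have trace zero, so it is a nil ideal, and hence nilpotent. By irreducibility it is zero. So $\sum_z(\operatorname{Tr}A_zM)^2$ is at least a positive constant times $\|M\|^2$ on $\mathfrak A$. Also,
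$$\mathbb E(\operatorname{Tr}\Phi_w)^2=\operatorname{Tr}\mathbb E[\Phi_w\otimes\Phi_w]\le n^2r(w).$$
After decreasing $\kappa$, we obtain
$$\max_{z\in Z}r(uz)\ge\kappa f(u)\quad\text{for all }u. \tag{7}$$

Since $\Psi$ is sublinear and $Z$ is finite, (7) gives $\log f(u)\le\Psi(\nu(u))+C$. Given words $u_1,\dots,u_m$ with $f(u_i)>0$, join them using (6), and apply this bound to the result. This yields a constant $C_0$, independent of $m$ and of the words, such that
$$\sum_i\big(\log f(u_i)-C_0\big)\le\Psi\Big(\sum_i\nu(u_i)\Big).$$
Repetitions are allowed. By homogeneity and continuity, the inequality therefore holds with arbitrary nonnegative weights in both sums.

The Mazur–Orlicz theorem [10] states the following. If $\Psi$ is sublinear and a family of pairs $(y_i,s_i)$ satisfies $\sum t_is_i\le\Psi(\sum t_iy_i)$ for all finitely supported $t_i\ge0$, then some linear $\Lambda\le\Psi$ has $\Lambda(y_i)\ge s_i$ for all $i$. Applying it to the pairs $(\nu(u),\log f(u)-C_0)$ proves the lemma. ∎

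**Lemma 5 (Removing the Channel Average).** *If $f(w)\asymp\alpha^{|w|_0}\beta^{|w|_1}$ with $\alpha,\beta>0$, then the block is scalar-like, with $a^2=\alpha$ and $\lambda c^2+(1-\lambda)a^2=\beta$.*

**Proof:** We adapt the idea behind [7, Theorem 3]. On symmetric matrices, define
$$T_0X=\alpha^{-1}A_oXA_o^T,\qquad T_1X=\beta^{-1}\big(\lambda A_cXA_c^T+(1-\lambda)A_oXA_o^T\big).$$
Let $T_w$ be the composition along $w$. By hypothesis $\operatorname{Tr}T_wI\asymp1$, so $T=(T_0+T_1)/2$ has spectral radius one.

The map $T$ preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, its adjoint fixes some nonzero $P\succeq0$. This $P$ is a combination of $A_o^TPA_o$ and $A_c^TPA_c$ with positive coefficients. Its kernel is therefore invariant under both matrices, so $P\succ0$.

The closure of the set of all $T_wI$ is compact and invariant under $T_0$ and $T_1$. Let $X_0$ maximize $\operatorname{Tr}(PX)$ on it. The maximum is positive. It is the average of the values at $T_0X_0$ and $T_1X_0$, so both of these are maximizers. By induction,
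$$\operatorname{Tr}(PT_wX_0)=\operatorname{Tr}(PX_0)\quad\text{for all }w.$$

The maps $X\mapsto A_oXA_o^T$ and $X\mapsto A_cXA_c^T$ equal $\alpha T_0$ and $(\beta T_1-(1-\lambda)\alpha T_0)/\lambda$. Put $\chi=(\beta-(1-\lambda)\alpha)/\lambda$. Expanding products gives
$$\operatorname{Tr}(PA_vX_0A_v^T)=\alpha^{|v|_0}\chi^{|v|_1}\operatorname{Tr}(PX_0)\quad\text{for all }v. \tag{8}$$
The case $v=1$ shows that $\chi\ge0$.

With $Z$ as in Lemma 4, let $X_1=\sum_{z\in Z}A_zX_0A_z^T$. Irreducibility gives $X_1\succ0$. Summing (8) over the words $zv$ shows that (8) also holds with $X_1$ in place of $X_0$. Since $P$ and $X_1$ are positive definite, $\|A_v\|^2\asymp\alpha^{|v|_0}\chi^{|v|_1}$. Take $c=\sqrt\chi$. ∎

We now prove Proposition 1.

*Step 1: Unstable growth is a convex function of density.* Two words with the same density have powers that are rearrangements of each other. By hypothesis, we may therefore define, for rational $d\in[0,1]$,
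$$G(d)=\max\{0,\ |w|^{-1}\log r(w)\},$$
where $w$ is any word of density $d$. For words $u,v$ of equal length and positive integers $i,i'$, (1) gives
$$\log r(u^{Ni}v^{Ni'})\le Ni\log r(u)+Ni'\log r(v)+o(N).$$
So $G$ is convex on the rationals.

We have $G\ge0$ and $G(1)=0$, and (2) gives $G(d)\ge G(0)+d\log(1-\lambda)$. All chords of $G$ therefore have slopes in $[\log(1-\lambda),0]$, and $G$ extends to a convex Lipschitz function on $[0,1]$.

Regard each supporting line of $G$ at an interior point as a linear function of $(1-d,d)\in\mathbb R^2$. These functions have bounded coefficients. Their supremum $\Psi$ is thus finite and sublinear on $\mathbb R^2$, and $\Psi(1-d,d)=G(d)$.

*Step 2: The function $G$ is piecewise linear.* Since $r_j\le r$, Lemma 4 gives linear functions $\Lambda_j\le\Psi$ with
$$f_j(w)\le Ce^{\Lambda_j(\nu(w))},\qquad r_j(w)\le e^{\Lambda_j(\nu(w))}. \tag{9}$$
The second inequality follows by applying the first to powers of $w$. Since $r=\max_jr_j$, we obtain
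$$G(d)=\max\{0,\ \max_j\Lambda_j(1-d,d)\}.$$

*Step 3: Each positive piece comes from an active block.* Fix a rational $d\in(0,1)$ with $G(d)>0$, such that distinct functions among the $\Lambda_j$ take distinct values at $(1-d,d)$. The last requirement excludes only finitely many $d$. The blocks in
$$J=\{j:\Lambda_j(1-d,d)=G(d)\}$$
then share one linear function $\Lambda$. We claim that some $j\in J$ has $r_j(w)=e^{\Lambda(\nu(w))}$ for all $w$.

We argue as in the proof of [7, Theorem 1]. If the claim fails, each $j\in J$ has a word $u_j$ with $r_j(u_j)<e^{\Lambda(\nu(u_j))}$. Concatenate the words $u_j^N$, $j\in J$, and append letters to obtain a word $w$ of density $d$. For $j\in J$, (1) and (9) give
$$r_j(w)\le f_j(w)\le C^2e^{\Lambda(\nu(w))}\cdot f_j(u_j^N)\,e^{-N\Lambda(\nu(u_j))}.$$
The factor after the dot tends to zero. For large $N$, therefore, $r_j(w)<e^{|w|G(d)}$ for all $j\in J$. The same strict inequality holds for $j\notin J$, by (9). This contradicts $r(w)=e^{|w|G(d)}$, and proves the claim.

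For the block given by the claim, $e^{\Lambda(\nu(w))}\le f_j(w)\le Ce^{\Lambda(\nu(w))}$. By Lemma 5 it is scalar-like, with $\alpha_j=e^{\Lambda(1,0)}$ and $\beta_j=e^{\Lambda(0,1)}$. Since $\beta_j\le r(1)<1$ and $\Lambda(1-d,d)>0$, we have $\alpha_j>1$. The block is thus active, and
$$G(d)\le\max_{j\text{ active}}\{(1-d)\log\alpha_j+d\log\beta_j\}.$$
By continuity this holds at every $d\in[0,1]$ with $G(d)>0$, which is the assertion. ∎

### E. Proof of Theorem 1

*(a) implies (b).* This is Lemma 3.

*(b) implies (c).* By Proposition 1 and the bound $\sigma\le r$, we have $r(w)=\sigma(w)$ whenever $r(w)>1$. It remains to exclude $r(w)=1>\sigma(w)$.

Since $r(1)<1<r(0)$, such a word contains both letters. By continuity, there is a word $u$ of slightly smaller density with $\sigma(u)<1$. Then $r(u)\le1$ by Proposition 1. Choose positive integers $i,i'$ such that $u^i1^{i'}$ has the density of $w$. By (1),
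$$\log r(u^{Ni}1^{Ni'})\le Ni'\log r(1)+o(N),$$
which is negative for large $N$. When $|w|$ divides $N$, this word is a rearrangement of a power of $w$. That contradicts (b).

*(c) implies (a).* Fix a source that admits a stabilizing causal policy, and run the greedy policy. Since $r(0)>1$, condition (c) provides an active block. Lemma 2 gives $\xi<1$ such that, from every initial state,
$$\mathbb E\,\sigma(w(t))\le C\xi^t. \tag{10}$$

For active $i$, put $\Gamma_i(y_0,y_1)=y_0\log\alpha_i+y_1\log\beta_i$, and let $\Psi=\max\{0,\max_i\Gamma_i\}$. Fix any block $j$. By (c), Lemma 4 applies to it with this $\Psi$. A linear function lying below a maximum of finitely many linear functions on all of $\mathbb R^2$ is a convex combination of them. Hence, for some $\theta\in[0,1]$,
$$f_j(w)\le C\sigma(w)^\theta\quad\text{for all }w.$$
If $\theta>0$, then (10) and Jensen's inequality give $R_j<1$.

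Suppose $\theta=0$, so that $f_j\le C$. For active $i$, the function $d\mapsto\Gamma_i(1-d,d)$ is strictly decreasing and has a zero in $(0,1)$. Choose $i$ with the largest zero. Then $\sigma(u)\ge1$ if and only if $\Gamma_i(\nu(u))\ge0$.

We claim that every recurrent class of the chain $Y=(B,L,F)$ contains a closed walk whose word $u$ has $\sigma(u)<1$. Every walk in the class decomposes into closed walks and a path of bounded length. If the claim failed, $\Gamma_i(\nu(w(t)))$ would thus be bounded below along all walks in that class, contradicting (10).

By (c), such a word has $r_j(u)\le r(u)<1$, so $f_j(u^N)\to0$. Almost surely, the chain enters a recurrent class and, for every $N$, eventually traverses that class's closed walk $N$ times in succession. At all later times, $f_j(w(t))\le C^2f_j(u^N)$. So $f_j(w(t))\to0$ almost surely. Bounded convergence gives $\mu_j(t)\to0$, and hence $R_j<1$.

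Thus $R_j<1$ for every block, and Lemma 1 shows that the greedy policy is stabilizing. ∎

### F. Proof of Theorem 2

*The first cycle.* By Proposition 1 and Lemma 3(i), there is a word $u$ with $r(u)>1$ that has a delay $u'$ with $r(u')<r(u)$. Take the cycle $1,\dots,N$ and the state $*$ from Appendix C. The exit probability now satisfies $0<\delta<1$.

*The second cycle.* Put $q=\delta/2$ and $D=\lfloor B_{\rm cap}/\bar\varepsilon\rfloor$. For an integer $M$, write $w_m=1^m0^{M-m}$. By (1) and (2), we can choose $M\ge D+3$ so large that
$$q\,r(0^M)\ge1,\qquad q\,r(w_{D+1})\ge1,\qquad r(w_{M-1})<1.$$
Hence some $m$ with $D+1\le m\le M-2$ satisfies
$$q\,r(w_m)\ge1>q\,r(w_{m+1}). \tag{11}$$
Add states $1',\dots,M'$, visited in order, with
$$h(i')=\begin{cases}B_{\rm cap}+\bar\varepsilon,&i=1;\\ \bar\varepsilon,&2\le i\le m-D\text{ or }i=M;\\ 0,&\text{otherwise.}\end{cases}$$
From $M'$ the source returns to $1'$ with probability $q$. Otherwise it passes through $D+1$ further states with zero harvest and then reaches $*$. From $*$ it moves to each of $1$ and $1'$ with probability $\eta/2$, and otherwise stays. For $0<\eta<1$, the source is irreducible and aperiodic.

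Suppose the sensor spends $\bar\varepsilon$ at $1'$ and keeps doing so while it can. Its battery is full after $1'$, whatever the earlier level. It therefore attempts exactly at $1',\dots,m'$, and is left with less than $\bar\varepsilon$.

*A stabilizing policy.* Let $\pi$ act as in Appendix C on the first cycle, and greedily elsewhere. Each full passage through the second cycle produces $1^m0^{M-m-1}1$, a rotation of $w_{m+1}$. For $\eta=0$, the argument for (5) gives
$$R\le\max\big\{(1-\delta)\,r(u')^{1/N},\ (q\,r(w_{m+1}))^{1/M},\ r(1)\big\}<1.$$
Put $k_0=m+D+1$. By Lemma 1, we can fix $\eta>0$ so small that $\pi$ is still stabilizing and $(1-\eta)^{k_0}\ge1/2$.

*Dwell time policies with $k=1$ or small $p$.* Let $k\ge2$. At any state of the first cycle where an attempt is possible, a jump to $*$ followed by a stay there shows that $\phi_k\ge\delta(1-\eta)^{k-2}$. So if $k=1$ or $p\le\delta(1-\eta)^{k-2}$, the policy is greedy on the first cycle. By (4), it is not stabilizing.

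*The remaining dwell time policies.* Now $k\ge2$ and $p>\delta(1-\eta)^{k-2}$. Thus $p>0$, and $p>q$ whenever $k\le k_0$. Start at $1'$ with $F=0$.

Suppose $k\le m$. At $1'$ we have $\phi_k=1$, so the policy attempts at $1',\dots,m'$. It reaches $M'$ with $B<\bar\varepsilon$ and $F=0$. From there, a second consecutive attempt is possible only if the next state is $1'$. So $\phi_k\le q<p$, and the policy waits. Every passage produces $w_m$, and (11) gives
$$\mu(Mt)\ge(q\,r(w_m))^t\ge1.$$

Suppose $k>m$. We show that $\phi_k<p$ throughout the second cycle, at every battery level.

- From $i'$ with $i\le m-D$, at most $m$ consecutive attempts are possible. So $\phi_k=0$.
- From $i'$ with $i>m-D$, a run of attempts cannot cross the $D+1$ zero-harvest states leading to $*$. A run that does not reach $1'$ has at most $B_{\rm cap}+\bar\varepsilon$ units of energy, so its length is at most $D+1<k$. A run that reaches $1'$ has length at most $D+1+m=k_0$. So $\phi_k\le q$ if $k\le k_0$, and $\phi_k=0$ otherwise.

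The policy therefore never attempts while the source stays in the second cycle, and $\mu(Mt)\ge(q\,r(0^M))^t\ge1$.

In each case, Lemma 1 shows that the policy is not stabilizing. ∎

### G. Proof of Theorem 3

It is undecidable whether a pair of rational square matrices $M_0,M_1$ has joint spectral radius at most one [11]. If the joint spectral radius exceeds one, some product $M_v$ has $\rho(M_v)>1$ [12]. We reduce this problem to universality. An analogous undecidability result for constant spectral radius appears in [7].

Put $s=5/3$, and define matrices acting on triples of vectors by
$$A_o'(y_0,y_1,y_2)=(sM_1y_2,\ y_0,\ 0),\qquad A_c'(y_0,y_1,y_2)=(sM_0y_1,\ 0,\ y_0).$$
On vectors $(y_0,0,0)$, the mode words $01$ and $10$ act as $sM_0$ and $sM_1$. The words $00$ and $11$ act as zero.

Let $A_o=2\oplus A_o'$ and $A_c=\tfrac23\oplus A_c'$. Since $A_o'$ is nilpotent, only the scalar block is active. Thus $\sigma(w)=\alpha^{|w|_0}\beta^{|w|_1}$ with $\alpha=4$ and $\beta=100/153$. Direct calculation gives
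$$\lambda s^2=\alpha\beta>1,\qquad 2\lambda(1-\lambda)s^2\le\beta^2. \tag{12}$$

Suppose the joint spectral radius is at most one. Then $\|M_v\|^2\le C_\epsilon(1+\epsilon)^{|v|}$ for every $\epsilon>0$. Split an attempt word $w$ of even length into pairs. The attempt pairs $00$, $01$, $10$, $11$ produce a mode word in $\{01,10\}$ with probabilities $0$, $\lambda$, $\lambda$, $2\lambda(1-\lambda)$. By (12), the primed system satisfies
$$\mathbb E|\Phi'_wy|^2\le C_\epsilon(1+\epsilon)^{|w|}\sigma(w)|y|^2$$
for $y=(y_0,0,0)$. Starting in another component, or using a word of odd length, leaves at most two unpaired letters and changes only the constant. Applying the bound to powers of $w$ and letting $\epsilon\to0$ shows that $r(w)=\sigma(w)$ for the full plant. So Assumption 1 and condition (c) hold, and the greedy policy is universal.

Suppose instead that the joint spectral radius exceeds one. Choose $v$ with $\rho(M_v)>1$, and form $w$ by replacing each $0$ of $v$ by $01$ and each $1$ by $10$. The event that all attempts succeed gives
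$$r(w)\ge(\lambda s^2)^{|v|}\rho(M_v)^2>\sigma(w)>1,$$
so (c) fails.

The inequality $r(1)<1$ is decidable for rational matrices. If it fails, the joint spectral radius exceeds one. If it holds, then so does Assumption 1, and by Theorem 1 the greedy policy is universal exactly when the joint spectral radius is at most one. An algorithm for universality would therefore decide the problem of [11]. ∎
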